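\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Optimality of the $d^{1/4}$ complexity of UBU among\\
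$\cU$--$\cB$ splittings of underdamped Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulin and Whalley, correcting a result of Sanz-Serna and Zygalakis, proved that the UBU integrator has Wasserstein-2 bias $\cO(\sqrt d\,h^2)$ for strongly convex, smooth and strongly Hessian Lipschitz potentials. This gives a complexity of $d^{1/4}\epsilon^{-1/2}$, up to a logarithm. We show that neither exponent can be lowered by arranging the two building blocks of UBU differently. For every $\delta>0$ and $N$ we construct a potential in this class for which every composition of the force-free flow and $N$ gradient kicks, with fixed duration and bounded total impulse, ends at distance $\Omega(\sqrt d\,N^{-2-\delta})$ from the target in phase space. The stepsizes are arbitrary, the kicks may have either sign, and both the composition and the initial distribution may be tailored to the potential. We also prove an explicit lower bound of order $\sqrt d\,h^2$ for the bias of UBU on \emph{every} potential in the class, and a second-order barrier for the position marginal of every fixed splitting on every smooth non-Gaussian target.
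\end{abstract}

\section{Introduction}
\citet{SZ21} and \citet{PW24} give non-asymptotic upper bounds for the sampling error of discretizations of underdamped Langevin dynamics,
\begin{equation}\label{eq:ULD}
\begin{split}
dv&=-\gamma v\,dt-c\nabla f(x)\,dt+\sqrt{2\gamma c}\,dW(t),\\
dx&=v\,dt .
\end{split}
\end{equation}
Here we prove matching lower bounds. Replacing $(t,v,\gamma)$ by $(\sqrt c\,t,v/\sqrt c,\gamma/\sqrt c)$, we may take $c=1$, and we do so throughout. The target $\pi^*$ on $\RR^{2d}$ then has density proportional to $\exp(-f(x)-\|v\|^2/2)$. We write $\pi$ for its position marginal.

\subsection{Assumptions}
We denote the Hessian of $f$ by $\cH$.
\begin{assumption}\label{as:convex}
$f\in C^2(\RR^d)$ and $mI_d\preceq\cH(x)\preceq LI_d$ for all $x$, where $0<m<L$.
\end{assumption}
\begin{assumption}[\citealp{CG23}]\label{as:strong}
$f$ is $L_1^s$-strongly Hessian Lipschitz: it is three times differentiable, and $\sum_{i,j,l}\partial_{ijl}f(x)X_{ij}y_l\le L_1^s\|X\|_F\|y\|$ for all $x,y\in\RR^d$ and $X\in\RR^{d\times d}$.
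\end{assumption}
If $f(x)=\sum_if_i(x_i)$, then Assumption \ref{as:strong} holds with $L_1^s=\max_i\|f_i'''\|_\infty$.

\subsection{Wasserstein distance}
We use $\cW_2(\mu,\mu')=\inf(\EE\|Z-Z'\|^2)^{1/2}$, where the infimum is over all $Z\sim\mu$ and $Z'\sim\mu'$. The two papers above work on $\RR^{2d}$ with the norm given by $\hat P\otimes I_d$, for a fixed positive definite $2\times2$ matrix $\hat P$. Their distance is equivalent to $\cW_2$ with constants independent of $d$, so our lower bounds apply to it as well.

\section{UBU integrator and the limits of splitting}
For $a\ge0$, let $\cU(a)$ be the exact solution of \eqref{eq:ULD} with $f=0$ over a time $a$. For $b\in\RR$, let $\cB(b)$ be the map $(x,v)\mapsto(x,v-b\nabla f(x))$. We call these a \emph{flight} and a \emph{kick}. One step of UBU is $\cU(h/2)\cB(h)\cU(h/2)$. Flights are diffusions, so they cannot be run backwards.

\begin{definition}
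A \emph{schedule} $\Psi$ is a composition $\cU(a_N)\cB(b_N)\cdots\cU(a_1)\cB(b_1)\cU(a_0)$ with deterministic $a_j\ge0$ and $b_j\in\RR$. Its \emph{duration} is $\sum_ja_j$ and its \emph{total impulse} is $\sum_j|b_j|$. We write $\mu\Psi$ for the law of its output when the input has law $\mu$.
\end{definition}

For the parameters of \citet{SZ21}, which correspond to $\gamma^2>L+m$ in our units, \citet{PW24} show under Assumptions \ref{as:convex} and \ref{as:strong} that the invariant measure $\pi_h$ of UBU satisfies
\begin{equation}\label{eq:upper}
\cW_2(\pi_h,\pi^*)\le C\sqrt d\,h^2\qquad(h\le h_0),
\end{equation}
with $C$ and $h_0$ independent of $d$. One could hope to improve on this by assuming more about $f$, by adding stages, by varying the stepsize, by ending with a few correcting steps, or by starting from a better distribution.

Existing lower bounds do not exclude these options. Splittings without backward steps have order at most two \citep{Sheng89,Suzuki91}, even with processing \citep{BC05}, and \citet{AS18} deduce the same barrier for the weak order of stochastic splittings. These results are the closest to ours, but they concern the Taylor expansion of the flow for fixed coefficients. They do not cover coefficients that depend on $d$, $\epsilon$ or $f$. They also do not bound the sampling error, since an invariant measure can be more accurate than the flow \citep{LM13,AVZ15}. The lower bound of \citet{CLW21} concerns the approximation of paths, and that of \citet{BR26} concerns the condition number. For the sampling error, \citet{CCLZ26a} obtain lower bounds for several individual midpoint methods with constant stepsize. In particular they show, using a Gaussian target, that $d^{1/4}\epsilon^{-1/2}$ is sharp for the exponential midpoint method.

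We prove three lower bounds. Section \ref{sec:every} shows that \eqref{eq:upper} is attained by every potential, so no further assumption on $f$ can improve it. Section \ref{sec:position} shows that adding stages does not raise the order, even if only the positions are kept. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}. It gives one potential on which all schedules with $N$ kicks, fixed duration and bounded total impulse have error $\Omega(\sqrt d\,N^{-2-\delta})$, from all initial distributions.

These are limits of splitting, and other algorithms can do better. The third-order method of \citet{SOJF25} evaluates one of its two gradients at a modified position, so it is not a schedule. Smaller powers of $d$ are obtained by different means in \citet{CCLZ26b} and \citet{OAI26}.

\subsection{The bias of UBU for every target}\label{sec:every}
The next result says that UBU always runs too hot. We place the minimizer of $f$ at the origin.

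\begin{theorem}\label{thm:every}
Let $f$ satisfy Assumption \ref{as:convex}, let $\gamma,h>0$, and let $\pi_h$ be an invariant measure of UBU with finite second moments. Let $(x,v)\sim\pi_h$, and let $y$ be the position at which the next gradient is evaluated. Put
\[
u=\frac{\gamma h}2,\qquad \sigma_h=\frac{u\coth u-1}{\gamma^2},\qquad \sigma_h'=\frac{2u}{\sinh 2u}\,\sigma_h,
\]
so that $\sigma_h$ and $\sigma_h'$ are both $h^2/12+\cO(\gamma^2h^4)$. Then
\begin{equation}\label{eq:hot}
\EE\|v\|^2\ge d(1+m\sigma_h'),\qquad \EE[y\cdot\nabla f(y)]\ge d(1+m\sigma_h).
\end{equation}
Consequently,
\[
\cW_2(\pi_h,\pi^*)\ge\sqrt d\Big(\sqrt{1+m\sigma_h'}-1\Big),\qquad
\cW_2(\mathrm{Law}(y),\pi)\ge\sqrt{\frac dm}\Big(\sqrt{1+m^2\sigma_h/L}-1\Big).
\]
\end{theorem}
\begin{proof}
Follow the stationary chain along the flight between two consecutive kicks. Let $\mu_t$, $|t|\le h/2$, be its law, so that $\mu_0=\pi_h$ and $\cB(h)$ maps $\mu_{h/2}$ to $\mu_{-h/2}$. Let $V,R,K$ be the means of $\|x\|^2/d$, $x\cdot v/d$ and $\|v\|^2/d$ under $\mu_t$, and use subscripts $\pm$ for their values at $\pm h/2$. By It\^o's formula,
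\[
V'=2R,\qquad R'=K-\gamma R,\qquad K'=2\gamma(1-K).
\]
The kick gives $V_+=V_-$ and $R_+-R_-=h\Theta$, where $\Theta=\EE[y\cdot\nabla f(y)]/d$. Write $K=1+\kappa e^{-2\gamma t}$. Solving for $R$ subject to $\int R\,dt=0$ gives
\[
\gamma R=1+(\kappa\cosh u-u/\sinh u)e^{-\gamma t}-\kappa e^{-2\gamma t},
\]
and therefore
\begin{equation}\label{eq:moments}
\Theta=1+\kappa\frac{\sinh2u}{2u},\qquad K_--K_+=2\gamma h(\Theta-1),\qquad
R_++R_-=-2\gamma\Big(\sigma_h+\frac{\kappa\sinh^2u}{\gamma^2}\Big).
\end{equation}

The law $\mu_{h/2}$ has a bounded density and finite second moments, so its differential entropy $\mathrm{Ent}(\mu_{h/2})$ is finite. It equals $\mathrm{Ent}(\mu_{-h/2})$, because a kick preserves volume. Let $\tilde\mu_t$ be the centred Gaussian with covariance $\left(\begin{smallmatrix}V&R\\R&K\end{smallmatrix}\right)\otimes I_d$. Then
\[
\mathrm{KL}(\mu_t\,\|\,\tilde\mu_t)=-\mathrm{Ent}(\mu_t)+\tfrac d2\log(VK-R^2)+\text{const}.
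\]
The flight maps $\tilde\mu_{-h/2}$ to $\tilde\mu_{h/2}$, so the data processing inequality gives
\begin{equation}\label{eq:det}
V_+K_+-R_+^2\le V_-K_--R_-^2 .
\end{equation}
Since $(VK-R^2)'=2\gamma(V(1-K)+R^2)$, this forces $\kappa\ge0$. Inserting \eqref{eq:moments} in \eqref{eq:det} now yields $(\Theta-1)V_+\ge\Theta\sigma_h$. Strong convexity gives $\Theta\ge mV_+$. Hence $\Theta-1\ge m\sigma_h$ and $\kappa\ge m\sigma_h'$, which is \eqref{eq:hot}.

The first Wasserstein bound follows from $\cW_2(\pi_h,\pi^*)\ge(\EE\|v\|^2)^{1/2}-\sqrt d$. For the second, couple $y$ optimally with $X\sim\pi$ and let $w$ be their $L^2$ distance. We have $\EE[X\cdot\nabla f(X)]=d$, $\EE\|X\|^2\le d/m$ and
\[
|y\cdot\nabla f(y)-X\cdot\nabla f(X)|\le L\|y-X\|(\|X\|+\|y\|).
\]
Thus $dm\sigma_h\le Lw(2\sqrt{d/m}+w)$, and we solve for $w$.
\end{proof}

For $f=m\|x\|^2/2$ there is equality in \eqref{eq:det}, so the constants in \eqref{eq:hot} are optimal as $h\to0$.

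\subsection{The position marginal of a fixed splitting}\label{sec:position}
Fix $a_0,\dots,a_r\ge0$ and $b_1,\dots,b_r\in\RR$ with $\sum_ja_j=\sum_jb_j=1$. Let $\Psi_h$ be the schedule with coefficients $ha_j$ and $hb_j$. The obstruction to higher order is Kapitza's effective potential: a rapidly oscillating multiple of $\nabla f$ adds a positive multiple of $\|\nabla f\|^2$ to $f$ \citep[\S30]{LL76}.

\begin{theorem}\label{thm:position}
Let $f\in C^\infty$ satisfy Assumption \ref{as:convex} and have bounded derivatives of every order at least two. Suppose that $f$ is not quadratic and that $\gamma^2>L$. There is $c_f>0$, depending only on $f$, such that for every splitting as above, the position marginal $\pi_h^x$ of any invariant measure of $\Psi_h$ satisfies
\[
\liminf_{h\to0}\,h^{-2}\,\cW_2(\pi_h^x,\pi)\ge c_f/r^2 .
\]
\end{theorem}
\begin{proof}
Let $\cL$ be the generator of \eqref{eq:ULD}, and place the minimizer at the origin. We use the norm $\|(x,v)\|_*^2=\|\gamma x+v\|^2+\|v\|^2$ of \citet{DR20}. If $\dot x=v$ and $\dot v=-\gamma v-Hx$ with $mI_d\preceq H\preceq LI_d$, then
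\begin{equation}\label{eq:contract}
\tfrac12\tfrac d{dt}\|(x,v)\|_*^2\le-\tfrac m\gamma\|\gamma x+v\|^2-\big(\gamma-\tfrac L\gamma\big)\|v\|^2 .
\end{equation}
So the derivative of the flow of \eqref{eq:ULD} with respect to its initial point decays exponentially. Each higher derivative solves the same linear equation, forced by products of lower ones, and decays exponentially by induction. Hence, if $\varphi$ is smooth with bounded derivatives, then $g=-\int_0^\infty(e^{t\cL}\varphi-\pi^*(\varphi))\,dt$ has bounded derivatives and solves $\cL g=\varphi-\pi^*(\varphi)$.

Repeat $\Psi_h$ periodically from an invariant measure, with outputs at the multiples of $h$. Let the measure $\nu$ on the time axis have mass $hb_j$ at each occurrence of the $j$th kick. Let $s$ be the $h$-periodic solution of $ds=d\nu-dt-\gamma s\,dt$. It has mean zero and is $\cO(h)$. Its slope between kicks is $-1+\cO(h)$, and there are at most $r$ gaps per period. So the mean $\sigma$ of $s^2$ satisfies
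\begin{equation}\label{eq:sigma}
\sigma\ge(1-\cO(h))\frac{h^2}{12r^2}.
\end{equation}
The variable $w=v+s\nabla f(x)$ does not jump, and $(x,w)$ is a diffusion with generator $\cL+s\cX+s^2\cY$, where
\[
\cX=-\nabla f\cdot\nabla_x+(\cH w)\cdot\nabla_w,\qquad \cY=-(\cH\nabla f)\cdot\nabla_w .
\]
Let $\mu_t$ be its periodic law and $\bar\mu$ the average of $\mu_t$ over a period. By \eqref{eq:contract}, the even powers of $\|(x,w)\|_*$ are Lyapunov functions for small $h$. All moments of $\mu_t$ are therefore bounded uniformly in $t$ and $h$. For every smooth $g$ whose derivatives grow at most polynomially,
\begin{equation}\label{eq:forward}
\tfrac d{dt}\mu_t(g)=\mu_t(\cL g)+s\mu_t(\cX g)+s^2\mu_t(\cY g).
\end{equation}
This first gives $\mu_t(g)-\bar\mu(g)=\cO(h)$ for all such $g$. The right side of \eqref{eq:forward} then oscillates by $\cO(h)$ and has mean zero, so in fact $\mu_t(g)-\bar\mu(g)=\cO(h^2)$. Averaging and integrating \eqref{eq:forward} once more, we get
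\begin{equation}\label{eq:average}
\bar\mu(\cL g)=-\sigma\bar\mu(\cY g)+\cO(h^3),\qquad \mu_0(g)=\bar\mu(g)+S\bar\mu(\cX g)+\cO(h^3),
\end{equation}
where $S=\cO(h^2)$ is the value at $0$ of the mean-zero primitive of $s$. Applied to solutions of the Poisson equation, the first identity shows that $\bar\mu\to\pi^*$ weakly. By the moment bounds, the convergence extends to continuous functions of polynomial growth.

Take $\varphi=\varphi(x)\in C_c^\infty(\RR^d)$ and $\cL g=\varphi-\pi(\varphi)$. The adjoint of $\cL$ in $L^2(\pi^*)$ acts on functions of $x$ as $-w\cdot\nabla_x$. Integration by parts therefore gives
\[
\pi^*(\cY g)=-\pi^*(g\;w\cdot\cH\nabla f)=\tfrac12\Cov_\pi(\varphi,\|\nabla f\|^2),\qquad
\pi^*(\cX\varphi)=-\Cov_\pi(\varphi,\|\nabla f\|^2-\Delta f).
\]
By \eqref{eq:average},
\begin{equation}\label{eq:bias}
\pi_h^x(\varphi)-\pi(\varphi)=-(\sigma/2+S)\Cov_\pi(\varphi,\|\nabla f\|^2)+S\Cov_\pi(\varphi,\Delta f)+o(h^2).
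\end{equation}
The functions $1$, $\Delta f$ and $\|\nabla f\|^2$ are linearly independent. Indeed, only the last is unbounded, and if $\Delta f$ were constant then the entries of $\cH$ would be bounded and harmonic, hence constant. So there are two test functions for which the $2\times2$ matrix of covariances in \eqref{eq:bias} is invertible. One of them has bias at least a constant times $|\sigma/2+S|+|S|\ge\sigma/2$, up to $o(h^2)$. Both are Lipschitz, so \eqref{eq:sigma} completes the proof.
\end{proof}

\section{Non-asymptotic lower bound for arbitrary schedules}\label{sec:main}
A general schedule is neither periodic nor consistent, so there is no stepsize in which to expand. Instead we add a small ripple of high frequency $k$ to a quadratic potential, as was done for other samplers by \citet{CLA21} and \citet{CCLZ26a}. The noise quickly erases the frequency $k$, so the last kicks must produce the ripple in the output law. We turn this requirement into approximate order conditions. These force a sum of squares to be small, whereas $N$ kicks keep it above $N^{-2}$ up to a power of $k$.

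Until Section \ref{sec:theorem} we take $d=1$ and
\[
f_{\lambda,\alpha}(x)=\frac\lambda2x^2-\frac\alpha k\cos kx,\qquad\lambda\in[m,L].
\]
Fix $T,M>0$, integers $J\ge3$ and $p\ge2$, and distinct $\lambda_1,\dots,\lambda_p\in(m,L)$. Let $\Psi$ have duration $T$, total impulse at most $M$, and at most $N$ kicks. Constants $C$ may depend on $\gamma,m,L,T,M,J,p$ and the $\lambda_i$, but never on $k$, $N$ or $\Psi$. We assume that $k$ exceeds such a constant.

From now on $t$ denotes the time \emph{remaining} until the output. After merging simultaneous kicks and relabelling, the kick $b_j$ occurs at time $t_j\ge0$. We put
\[
\nu=\sum_jb_j\delta_{t_j},\qquad \cF(t)=\frac{1-e^{-\gamma t}}\gamma,\qquad \cG(t)=\frac{e^{\gamma t}-1}\gamma,\qquad \cI(t)=\int_0^t\cF(r)\,dr .
\]

\subsection{Characteristic functions}
Let $\chi_t(\xi,\eta)=\EE e^{i(\xi x+\eta v)}$ be the characteristic function of the state at time $t$, taken after the kick at $t$ if there is one. Thus $\chi_0$ describes the output. A flight of length $a$ and a kick of size $b$ act respectively by
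\begin{align}
\chi&\longmapsto e^{-\gamma\int_0^a\eta(r)^2dr}\chi(\xi,\eta(a)),\qquad \eta(r)=\cF(r)\xi+e^{-\gamma r}\eta,\label{eq:flight}\\
\chi&\longmapsto\sum_{n\ge0}\frac1{n!}\Big(-\frac{\alpha b\eta}2\Big)^n(\mathsf D^n\chi)(\xi-\lambda b\eta,\eta),\label{eq:kick}
\end{align}
where $\mathsf D\chi(\xi,\eta)=\chi(\xi+k,\eta)-\chi(\xi-k,\eta)$. When $\alpha=0$, frequencies move along \emph{free paths}. These are the left-continuous solutions $\omega(t)=(\xi(t),\eta(t))$ of
\begin{equation}\label{eq:path}
d\xi=-\lambda\eta\,d\nu,\qquad \eta'=\xi-\gamma\eta .
\end{equation}
We only use times in $[0,T_0]$, where $T_0\le\min(T,1)$ is small in terms of $\gamma,L,M$. On an interval $I=[s,t)\subset[0,T_0]$, integrating \eqref{eq:path} gives
\[
\eta(r)=\eta(s)+(r-s)\xi(s)+\cO\big((\gamma+LM)T_0\big)\big(|\eta(s)|+|I||\xi(s)|\big).
\]
All norms on affine functions are equivalent. So there is an absolute constant $C_*\ge1$ such that, if $I'$ is $I$ or one of its halves,
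\begin{equation}\label{eq:norms}
C_*^{-1}\big(\eta(s)^2+|I|^2\xi(s)^2\big)\le\frac1{|I|}\int_{I'}\eta^2\le\sup_I\eta^2\le C_*\big(\eta(s)^2+|I|^2\xi(s)^2\big).
\end{equation}
All operators below act on bounded Borel functions on $\RR^2$ with the supremum norm.

\begin{lemma}\label{lem:series}
Let $0\le s<t\le T_0$ with $t-s\ge2^{-p}T_0$. There is a power series $P_\alpha(s,t)=\sum_n\alpha^nP^{(n)}(s,t)$ with $\|P^{(n)}(s,t)\|\le(Ck)^n$ such that $\chi_s=P_\alpha(s,t)\chi_t$ for real $|\alpha|<1/(Ck)$.
\end{lemma}
\begin{proof}
Compose \eqref{eq:flight} and \eqref{eq:kick} over $[s,t)$. The coefficient of $\alpha^n$ is a sum over integers $n_j\ge0$ with $\sum_jn_j=n$ and over $2^n$ choices of signs. Each term is bounded by
\[
\|\chi_t\|_\infty\,e^{-\gamma E}\prod_j\frac{|b_j\eta(t_j)/2|^{n_j}}{n_j!},\qquad E=\int_s^t\eta^2,
\]
where the path solves \eqref{eq:path} with $n$ additional jumps $\pm k$ in $\xi$. By linearity, $\eta$ differs from that of a free path by at most $Cnk$. Hence \eqref{eq:norms} gives $\sup|\eta|\le C(\sqrt E+nk)$. For $n\ge1$,
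\[
(\sqrt E+nk)^ne^{-\gamma E}\le(nk)^ne^{\sqrt E-\gamma E}\le C(nk)^n .
\]
By the multinomial theorem, the absolute values of the terms sum to at most $(Cnk)^nM^n\|\chi_t\|_\infty/n!$. Since $n^n\le e^nn!$, the bound follows. Absolute convergence justifies the rearrangement.
\end{proof}

\subsection{Removing the initial distribution}
The initial law is arbitrary and may depend on $\alpha$ in any way, so we cannot differentiate it. We avoid this by recovering the recent past from the output. The tool is a frequency cutoff, as in the usual regularization of the backward heat equation. Put
\[
T_i=2^{-i}T_0,\qquad A_0=C_*^2,\qquad \alpha_0=k^{-A_0-J}.
\]

\begin{lemma}\label{lem:recover}
There are operators $\cR_\alpha$, analytic in the complex disc $|\alpha|\le\alpha_0$, such that $\|\cR_\alpha\chi\|_\infty\le2k^{A_0}\sup_{\|\omega\|\le k}|\chi(\omega)|$ and the following holds. If $\|\chi_{T_0}\|_\infty\le1$ and $\chi_s=P_\alpha(s,t)\chi_t$ for all $s<t$ in $\{0,T_p,\dots,T_0\}$, then
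\[
\|\chi_{T_p}-\cR_\alpha\chi_0\|_\infty\le(2/k)^p .
\]
\end{lemma}
\begin{proof}
Fix $1\le i\le p$. For the free path with $\omega(0)=\omega$, let $E_1=\gamma\int_0^{T_i}\eta^2$ and $E_2=\gamma\int_{T_i}^{T_{i-1}}\eta^2$. By \eqref{eq:norms}, $E_1\le A_0E_2$ and $\|\omega\|^2\le CE_2$. The map $\omega\mapsto\omega(T_i)$ is a bijection, so we can define
\[
(R_i\chi)(\omega(T_i))=e^{E_1}\mathbf 1\{E_2\le\log k\}\,\chi(\omega).
\]
Then $\|R_i\chi\|_\infty\le k^{A_0}\sup_{\|\omega\|\le k}|\chi(\omega)|$. Let
\[
S_{i,\alpha}=P_\alpha(T_i,T_{i-1})-R_iP_\alpha(0,T_{i-1}).
\]
We have $(S_{i,0}\chi)(\omega(T_i))=e^{-E_2}\mathbf 1\{E_2>\log k\}\chi(\omega(T_{i-1}))$, so $\|S_{i,0}\|\le1/k$. By Lemma \ref{lem:series}, $\|S_{i,\alpha}\|\le1/k+Ck^{A_0+1}\alpha_0\le2/k$. By definition, $\chi_{T_i}=R_i\chi_0+S_{i,\alpha}\chi_{T_{i-1}}$. Iterating this identity proves the lemma with
\[
\cR_\alpha=R_p+S_{p,\alpha}R_{p-1}+\dots+S_{p,\alpha}\cdots S_{2,\alpha}R_1.\qedhere
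\]
\end{proof}

Our $p^2$ \emph{test potentials} are the $f_{\lambda,\alpha}$ with $\lambda\in\{\lambda_1,\dots,\lambda_p\}$ and $\alpha\in\{\alpha_0/k,\dots,p\alpha_0/k\}$. They do not depend on $\Psi$. Define
\begin{equation}\label{eq:rho}
\varrho=\max_{\text{test potentials}}\ \inf_\mu\ \cW_2(\mu\Psi,\pi^*).
\end{equation}
We write $X\approx Y$, and call $X-Y$ \emph{negligible}, if
\[
|X-Y|\le Ck^A\big(\varrho+k^{-p/6}\big)
\]
for an exponent $A$ that depends only on $J$. The exponent may grow from one statement to the next, but it never depends on $p$. Our goal is to show that $N^{-2}\approx0$. The following standard fact will be used twice.

\begin{lemma}\label{lem:interp}
Let $z_1,\dots,z_p$ be distinct and $R\ge2\max_i|z_i|$. If $F$ is analytic and $|F|\le B$ on $|z|\le R$, then $|F(0)|+|F'(0)|\le C(\max_i|F(z_i)|+BR^{-p})$, where $C$ depends only on the $z_i$.
\end{lemma}
\begin{proof}
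By Cauchy's estimates, the Taylor polynomial of degree $p-1$ is within $CBR^{-p}$ of $F$ at each $z_i$. Its coefficients are fixed linear combinations of its values there.
\end{proof}

For the free path with $\omega(0)=\omega$, write $\eta(t)=\bn(t)\cdot\omega$ with $\bn=(G,H)$. The map $\omega\mapsto\omega(t)$ has determinant $e^{-\gamma t}$, so the preimage of $e_1=(1,0)$ is
\[
\ba(t)=e^{\gamma t}\big(H(t),-G(t)\big).
\]
Let $Q=\mathrm{diag}(\lambda,1)$ and $\Sigma(t)=2\gamma\int_0^t\bn\bn^T$. We take $T_0$ small enough that $\Sigma(t)\preceq Q^{-1}/2$ and $\|\ba(t)-e_1\|\le1/4$ on $[0,T_0]$. Define $g_t$ by
\[
g_t(\omega(t))=\exp\big(-\tfrac12\omega^T(Q^{-1}-\Sigma(t))\omega\big).
\]
Then $0\le g_t\le1$ and $g_s=P_0(s,t)g_t$. Moreover, $g_0$ is the characteristic function of $\pi^*$ when $\alpha=0$.

\begin{lemma}\label{lem:response}
For $\lambda\in\{\lambda_1,\dots,\lambda_p\}$, uniformly on $\Omega=\{\omega:\|\omega-ke_1\|\le k/2\}$,
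\[
2k\,P^{(1)}(0,T_p)g_{T_p}(\omega)\approx g_0(\omega-ke_1).
\]
\end{lemma}
\begin{proof}
Let $\chi^*_\alpha$ be the characteristic function of $\pi^*$ for $f_{\lambda,\alpha}$. This measure is a Gaussian reweighted by $e^{(\alpha/k)\cos kx}$. So $\chi^*_\alpha$ extends analytically to $|\alpha|\le\alpha_0$ with norm at most $2$, and
\begin{equation}\label{eq:target}
2k\,\partial_\alpha\chi^*_\alpha(\omega)\big|_{\alpha=0}=g_0(\omega-ke_1)+g_0(\omega+ke_1)-2e^{-k^2/(2\lambda)}g_0(\omega).
\end{equation}
The last two terms are negligible on $\Omega$. Consider
\[
Z(\alpha)=\chi^*_\alpha-P_\alpha(0,T_p)\cR_\alpha\chi^*_\alpha,
\]
which is analytic and has norm at most $Ck^{A_0}$ on the same disc.

For real $\alpha$ and any initial law $\mu$, we have $|\chi_0(\omega)-\chi^*_\alpha(\omega)|\le\|\omega\|\cW_2(\mu\Psi,\pi^*)$. Lemma \ref{lem:recover} also gives $\|\chi_0-P_\alpha(0,T_p)\cR_\alpha\chi_0\|_\infty\le Ck^{-p}$. Taking the infimum over $\mu$, we find
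\[
|Z(\alpha)(\omega)|\le C(k^{A_0+1}\varrho+k^{-p})\qquad(\omega\in\Omega)
\]
for each of the $p$ test values of $\alpha$. Lemma \ref{lem:interp}, in the variable $k\alpha/\alpha_0$ and with $R=k$, shows that $Z'(0)\approx0$ on $\Omega$. Now
\[
Z'(0)=\partial_\alpha\chi^*_\alpha\big|_{\alpha=0}-P^{(1)}(0,T_p)\cR_0g_0-P_0(0,T_p)\big[\partial_\alpha(\cR_\alpha\chi^*_\alpha)\big]_{\alpha=0}.
\]
The bracket has norm at most $Ck^{A_0}/\alpha_0$. On $\Omega$, the operator $P_0(0,T_p)$ damps it by $e^{-k^2/C}$, by \eqref{eq:norms}. The last term is thus negligible. Finally, Lemma \ref{lem:recover} applied to $(g_t)$ lets us replace $\cR_0g_0$ by $g_{T_p}$.
\end{proof}

\subsection{Order conditions}
The deviation of the kicks from a constant force is measured by
\[
q(t)=\int_{[0,t)}\cG(t-r)\,\big(d\nu(r)-dr\big)\quad(t>0),\qquad q(t)=0\quad(t\le0).
\]
This function is continuous, with $|q|,|q'|\le C$ on $(-\infty,T_0]$. In the sense of distributions,
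\begin{equation}\label{eq:q}
q''-\gamma q'=\nu-\mathbf 1_{t>0}\,dt .
\end{equation}

\begin{lemma}\label{lem:conditions}
Let $Y_v(t)=\exp\big(ikv\cF(t)-\gamma k^2\int_0^t\cF^2\big)$. Uniformly in $|v|\le1$, the function $Y=Y_v$ satisfies
\begin{equation}\label{eq:conditions}
\int Y'\,d\nu\approx-Y(0),\qquad \int\big((\cI Y)'+qY'\big)\,d\nu\approx0,
\end{equation}
where the integrals are over $[0,k^{-3/5}]$.
\end{lemma}
\begin{proof}
\emph{First step: the response in physical variables.} Let $\lambda\in\{\lambda_1,\dots,\lambda_p\}$. A subscript $j$ denotes evaluation at $t_j$. By \eqref{eq:kick},
\[
2P^{(1)}(0,T_p)g_{T_p}(\omega)=\sum_{t_j<T_p}b_j(\bn_j\cdot\omega)\,e^{-\omega^T\Sigma_j\omega/2}\big[g_{t_j}(\omega(t_j)-ke_1)-g_{t_j}(\omega(t_j)+ke_1)\big].
\]
Put $\zeta=\omega-k\ba_j$. Since $\bn_j\cdot\ba_j=0$, the term containing $-ke_1$ equals
\[
\Gamma_j(\omega)=b_j(\bn_j\cdot\zeta)\exp\big(-\tfrac12\zeta^TQ^{-1}\zeta-k\zeta^T\Sigma_j\ba_j-\tfrac12k^2\ba_j^T\Sigma_j\ba_j\big).
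\]
Its original form shows that $|\Gamma_j|\le C|b_j|\|\zeta\|e^{-\zeta^TQ^{-1}\zeta/4}$. The term containing $+ke_1$ obeys the same bound with $\zeta=\omega+k\ba_j$, so the sum of those terms is negligible on $\Omega$. Outside $\Omega$ we have $\|\omega-k\ba_j\|\ge\|\omega-ke_1\|/2\ge k/4$. Together with Lemma \ref{lem:response}, these bounds give
\[
\int_{\RR^2}(k+\|\omega\|)\,\Big|k\sum_j\Gamma_j(\omega)-g_0(\omega-ke_1)\Big|\,d\omega\approx0 .
\]
For $z=(x,v)$, let $F(\lambda,z)$ be the ratio of the integrals of $k\sum_j\Gamma_j(\omega)$ and $g_0(\omega-ke_1)$ against $e^{-i\omega\cdot z}d\omega$. The denominator is a constant multiple of $e^{-ikx-z^TQz/2}$. Hence
\begin{equation}\label{eq:Fone}
F\approx1\quad\text{and}\quad\partial_xF\approx0\qquad\text{at }x=0,\ |v|\le1 .
\end{equation}
Evaluating the Gaussian integrals,
\begin{equation}\label{eq:F}
F(\lambda,z)=-k\sum_jb_j\,\bn_j^TQ(iz+k\Sigma_j\ba_j)\,\exp\big(ik\,z\cdot\bu_j-\tfrac12k^2D_j\big),
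\end{equation}
where $\bu=(u_1,u_2)=e_1-\ba+Q\Sigma\ba$ and $D=\ba^T(\Sigma-\Sigma Q\Sigma)\ba$. From $\Sigma\preceq Q^{-1}/2$ and \eqref{eq:norms} we get $D(t)\ge\ba^T\Sigma\ba/2\ge t^3/C$. The terms with $t_j>k^{-3/5}$ therefore carry a factor $\exp(-k^{1/5}/C)$. We delete them from \eqref{eq:F}, and \eqref{eq:Fone} remains true.

\emph{Second step: extrapolation to $\lambda=0$.} The entries of $\bn,\ba,\Sigma,Q$ are polynomials in $\lambda$, so $F$ is entire in $\lambda$. Let $\lambda$ be complex with $|\lambda|\le k^{1/5}$, let $r\le t\le k^{-3/5}$, and put $\theta=|\lambda|t\le k^{-2/5}$. Integrating \eqref{eq:path} gives $H(r)=e^{-\gamma r}+\cO(\theta)$ and $G(r)=\cF(r)+\cO(\theta t)$. Hence
\[
\psi(r):=\bn(r)\cdot\ba(t)=-\cG(t-r)+\cO(\theta t).
\]
We have $\Sigma\ba=2\gamma\int_0^t\bn\psi$ and $D=2\gamma\int_0^t\psi^2-\lambda(\Sigma\ba)_1^2-(\Sigma\ba)_2^2$. It follows that $u_2$ and $D$ differ from their values at $\lambda=0$ by $\cO(\theta t)=\cO(k^{-1})$ and $\cO(\theta t^3)=\cO(k^{-2})$, respectively. At $\lambda=0$, direct integration gives
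\begin{equation}\label{eq:flat}
\begin{gathered}
(\Sigma\ba)_2=-\gamma e^{\gamma t}\cF(t)^2,\qquad \bu=(0,\cF(t)),\\
D=2\gamma\int_0^t\cG^2-\gamma^2e^{2\gamma t}\cF(t)^4=2\gamma\int_0^t\cF^2 .
\end{gathered}
\end{equation}
The last equality can be checked by differentiating. So for $x=0$ and $|v|\le1$ the exponentials in \eqref{eq:F} are bounded by $C$, and $|F|+|\partial_xF|\le Ck^4$ on $|\lambda|\le k^{1/5}$. We apply Lemma \ref{lem:interp} to $F-1$ and to $\partial_xF$, with nodes $\lambda_i$ and $R=k^{1/5}$. This gives
\begin{equation}\label{eq:atzero}
F\approx1\quad\text{and}\quad\partial_\lambda\partial_xF\approx0\qquad\text{at }\lambda=0,\ x=0,\ |v|\le1 .
\end{equation}

\emph{Third step: evaluation.} At these points, \eqref{eq:F} and \eqref{eq:flat} give
\[
F=-\int Y_v'\,d\nu,\qquad \partial_\lambda\partial_xF=-ik\int\big(\cF Y_v+(\partial_\lambda u_1)Y_v'\big)\,d\nu .
\]
Here $u_1=1-e^{\gamma t}H+\lambda(\Sigma\ba)_1$. Expanding \eqref{eq:path} to first order in $\lambda$, we find at $\lambda=0$ that
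\[
\partial_\lambda u_1(t)=\int_{[0,t)}\cG(t-r)\,d\nu(r)-2\gamma\int_0^t\cG(t-r)\cF(r)\,dr .
\]
Since $\cI''-\gamma\cI'=1-2\gamma\cF$, we have $\cI(t)=\int_0^t\cG(t-r)(1-2\gamma\cF(r))\,dr$. Thus $\partial_\lambda u_1=\cI+q$, and \eqref{eq:atzero} gives \eqref{eq:conditions}.
\end{proof}

We now pass to localized test functions. Put $\tau=k^{-2/3}$ and $\ell=k^{-5/6}$. Call a smooth function $y$ \emph{admissible} if it vanishes on $[\tau,\infty)$ and $|y^{(n)}|\le C_n\ell^{-n}$ on $[-\tau,\tau]$ for all $n\ge0$, with $C_n$ independent of $k$, $N$ and $\Psi$. Admissibility is preserved by multiplication by a fixed smooth function and by the map $y\mapsto\int_t^\tau y$.

\begin{lemma}\label{lem:admissible}
Uniformly over admissible $y$ with given constants $C_n$,
\[
\int yq\,dt\approx0\qquad\text{and}\qquad\int y\,(q')^2\,dt\approx\frac12\int(y''+\gamma y')\,q^2\,dt .
\]
\end{lemma}
\begin{proof}
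We first show that every admissible $Y$ satisfies \eqref{eq:conditions}. After a cutoff at negative times, we may assume that $Y$ is supported in $[-\tau,\tau]$. Define $\phi$ by
\[
\phi(k\cF(t))=Y(t)\exp\Big(\gamma k^2\int_0^t\cF^2\Big),
\]
and extend it by zero. As $k^2=\tau^{-3}$, the $n$th derivative of the exponential is $\cO(\tau^{-n})$ on $[-\tau,\tau]$. So $\phi$ is supported in an interval of length $Ck^{1/3}$, and $\phi^{(n)}=\cO((k\ell)^{-n})=\cO(k^{-n/6})$. Fourier inversion gives
\[
Y=\int\hat\phi(v)Y_v\,dv,\qquad \hat\phi(v)=\cO\big(k^{1/3}(1+k^{1/6}|v|)^{-n}\big)\quad\text{for every }n .
\]
For $|v|>1$ we have $|Y_v|+|Y_v'|\le Ck^2|v|$ on $t\ge0$. Taking $n=p+3$ shows that this range contributes a negligible amount. Lemma \ref{lem:conditions} handles $|v|\le1$, and \eqref{eq:conditions} follows.

Now take $Y=-\int_t^\tau y$. The first relation in \eqref{eq:conditions}, applied to $\cI Y$, gives $\int(\cI Y)'d\nu\approx0$. The two relations for $Y$ therefore read
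\begin{equation}\label{eq:two}
\int y\,d\nu\approx\int_0^\infty y\,dt,\qquad \int yq\,d\nu\approx0 .
\end{equation}
The solution $w$ of $w''+\gamma w'=y$ that vanishes on $[\tau,\infty)$ is admissible. By \eqref{eq:q} and \eqref{eq:two},
\[
\int yq\,dt=\int w\,d\nu-\int_0^\infty w\,dt\approx0,
\]
which is the first claim. Using \eqref{eq:q} again and integrating by parts,
\[
0\approx\int yq\,d\nu-\int yq\,dt=-\int y\,(q')^2\,dt+\frac12\int(y''+\gamma y')\,q^2\,dt .\qedhere
\]
\end{proof}

\subsection{The sum of squares}
\begin{lemma}\label{lem:squares}
We have $N^{-2}\approx0$.
\end{lemma}
\begin{proof}
Let $e(r)=\int_0^r(q')^2dt$. Let $\bar q$ be the convolution of $q$ with a fixed smooth probability density rescaled to $[-\ell,\ell]$. The first claim of Lemma \ref{lem:admissible} gives $\bar q\approx0$ uniformly on $[0,\tau/2]$. As $|\bar q|\le C$, also $\bar q^2\approx0$ there. Moreover $\int_0^r(q-\bar q)^2\le\ell^2e(r+\ell)$. Hence, for $r\le\tau/2$,
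\[
\int_0^rq^2\,dt\le2\ell^2e(r+\ell)+\text{negligible}.
\]
Put $r_i=\tau/4+i\tau/(4p)$ for $0\le i\le p$. For $i<p$, take an admissible $y\ge0$ that equals $1$ up to $r_i$, vanishes beyond $r_i+\tau/(8p)$, and has $|y''+\gamma y'|\le C\tau^{-2}$. Since $\ell\le\tau/(8p)$ and $\ell^2/\tau^2=k^{-1/3}$, the second claim of Lemma \ref{lem:admissible} gives
\[
e(r_i)\le Ck^{-1/3}e(r_{i+1})+\text{negligible}.
\]
We iterate this $p$ times. The factor $Ck^{-1/3}$ is less than one, so the exponent $A$ does not grow. As $e(\tau/2)\le C$, we conclude that $e(\tau/4)\approx0$.

On the other hand, the kicks divide $[0,\tau/4]$ into at most $N+1$ intervals. On each of them $q''=\gamma q'-1$. So $q'$ is monotone there, and $q''\le-1/2$ wherever $|q'|\le1/(2\gamma)$. Let $\vartheta=\tau/(32(N+1))\le1/(2\gamma)$. The set $\{|q'|\le\vartheta\}$ meets each interval in length at most $4\vartheta$, so its total length is at most $\tau/8$. Therefore
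\[
e(\tau/4)\ge\frac\tau8\,\vartheta^2=\frac{k^{-2}}{2^{13}(N+1)^2},
\]
and the lemma follows.
\end{proof}

\subsection{Main theorem}\label{sec:theorem}
\begin{theorem}\label{thm:main}
Fix $0<m<L$, positive numbers $\gamma,T,M,L_1^s,\delta$, and an integer $J\ge3$. There are $c_0>0$ and $d_0$ such that for all $N\ge1$ and $d\ge d_0$ there is a potential
\[
f(x)=\sum_{i=1}^d\Big(\frac{\lambda^{(i)}}2x_i^2-\frac{\alpha^{(i)}}k\cos kx_i\Big)
\]
with the following properties. It satisfies Assumptions \ref{as:convex} and \ref{as:strong}, and its partial derivatives of orders $3,\dots,J$ are bounded by $L_1^s$. For every schedule $\Psi$ with duration $T$, total impulse at most $M$ and at most $N$ kicks, and for every probability measure $\mu$ on $\RR^{2d}$,
\[
\cW_2(\mu\Psi,\pi^*)\ge c_0\sqrt d\,N^{-2-\delta}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:squares}, there is $A\ge1$, independent of $p$, such that
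\[
N^{-2}\le Ck^A(\varrho+k^{-p/6})
\]
for every such schedule and all large $k$. Choose $p$ with $(p/6-A)\delta/A\ge2$, and put $k=k_0N^{\delta/A}$. If the constant $k_0$ is large enough, then $Ck^{A-p/6}\le N^{-2}/2$. Hence
\[
\varrho\ge(2Ck_0^A)^{-1}N^{-2-\delta}.
\]
For each test potential, the derivatives of orders $2,\dots,J$ of the cosine term are at most $p\alpha_0k^{J-2}\le pk^{-2}$. So all the required bounds on derivatives hold if $k_0$ is large enough.

Let $d_0=p^2$. Assign a test potential to each coordinate, using each of them at least $\lfloor d/p^2\rfloor$ times. Since $f$ is a sum over coordinates, each pair $(x_i,v_i)$ follows the one-dimensional schedule, started from its own marginal of $\mu$. By \eqref{eq:rho}, at least $\lfloor d/p^2\rfloor$ of these pairs end at distance at least $\varrho$ from their targets. The squared Wasserstein distance is at least the sum of the squared distances between these marginals. Therefore $\cW_2(\mu\Psi,\pi^*)^2\ge d\varrho^2/(2p^2)$.
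\end{proof}

The potential is chosen before $\Psi$ and $\mu$, so both may be optimized with full knowledge of $f$. In particular, $\mu$ may be $\pi^*$ itself or the output of any other algorithm. Consider any sampler whose last $T$ units of time form a schedule of total impulse at most $M$. If it reaches accuracy $\epsilon$ on the whole class, with $d\ge d_0$ and $\epsilon<c_0\sqrt d$, then on some potential it makes at least
\[
\big(c_0\sqrt d/\epsilon\big)^{1/(2+\delta)}
\]
gradient evaluations in that final stretch alone. UBU with $h=T/N$ has total impulse $T$, and by \eqref{eq:upper} its error from $\mu=\pi_h$ is $\cO(\sqrt d\,N^{-2})$. Both exponents in $d^{1/4}\epsilon^{-1/2}$ are thus optimal among such samplers.

Theorem \ref{thm:main} measures the error in phase space, as \eqref{eq:upper} does. For the position marginal alone we have treated only fixed splittings, in Theorems \ref{thm:every} and \ref{thm:position}. We have not treated random schedules, time-dependent friction or unbounded total impulse, and we do not know the exact subpolynomial factor hidden in $N^{-\delta}$.

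\begin{thebibliography}{99}

\bibitem[Abdulle et~al.(2015)]{AVZ15}
A.~Abdulle, G.~Vilmart and K.~C. Zygalakis. Long time accuracy of Lie--Trotter splitting methods for Langevin dynamics. \emph{SIAM J. Numer. Anal.}, 53, 2015.

\bibitem[Alamo and Sanz-Serna(2018)]{AS18}
A.~Alamo and J.~M. Sanz-Serna. Word combinatorics for stochastic differential equations: splitting integrators. arXiv:1804.09974, 2018.

\bibitem[Blanes and Casas(2005)]{BC05}
S.~Blanes and F.~Casas. On the necessity of negative coefficients for operator splitting schemes of order higher than two. \emph{Appl. Numer. Math.}, 54, 2005.

\bibitem[Bou-Rabee(2026)]{BR26}
N.~Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.

\bibitem[Cao et~al.(2021)]{CLW21}
Y.~Cao, J.~Lu and L.~Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. \emph{Commun. Math. Sci.}, 19, 2021.

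\bibitem[Chen et~al.(2026a)]{CCLZ26a}
F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

\bibitem[Chen et~al.(2026b)]{CCLZ26b}
F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.

\bibitem[Chen and Gatmiry(2023)]{CG23}
Y.~Chen and K.~Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, 2023.

\bibitem[Chewi et~al.(2021)]{CLA21}
S.~Chewi, C.~Lu, K.~Ahn, X.~Cheng, T.~Le~Gouic and P.~Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. In \emph{Conference on Learning Theory}, 2021.

\bibitem[Dalalyan and Riou-Durand(2020)]{DR20}
A.~S. Dalalyan and L.~Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. \emph{Bernoulli}, 26, 2020.

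\bibitem[Landau and Lifshitz(1976)]{LL76}
L.~D. Landau and E.~M. Lifshitz. \emph{Mechanics}, third edition. Pergamon, 1976.

\bibitem[Leimkuhler and Matthews(2013)]{LM13}
B.~Leimkuhler and C.~Matthews. Rational construction of stochastic numerical methods for molecular sampling. \emph{Appl. Math. Res. Express}, 2013.

\bibitem[OpenAI(2026)]{OAI26}
OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem[Paulin and Whalley(2024)]{PW24}
D.~Paulin and P.~A. Whalley. Correction to ``Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations''. arXiv preprint, 2024.

\bibitem[Sanz-Serna and Zygalakis(2021)]{SZ21}
J.~M. Sanz-Serna and K.~C. Zygalakis. Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. \emph{J. Mach. Learn. Res.}, 22, 2021.

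\bibitem[Scott et~al.(2025)]{SOJF25}
M.~Scott, D.~O'Kane, A.~Jelin\v{c}i\v{c} and J.~Foster. Underdamped Langevin MCMC with third order convergence. arXiv:2508.16485, 2025.

\bibitem[Sheng(1989)]{Sheng89}
Q.~Sheng. Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.}, 9, 1989.

\bibitem[Suzuki(1991)]{Suzuki91}
M.~Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. \emph{J. Math. Phys.}, 32, 1991.

\end{thebibliography}

\end{document}
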